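# How precisely can you place your graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wong, Liu and Kanade gave a single polynomial-time algorithm that infers one-dimensional latent structure in both stochastic blockmodels and small-world graphs. At polylogarithmic degree its additive error is $O(1/\log n)$. We study how far this accuracy can be improved when the latent space has constant dimension $d$ and the latent distribution is arbitrary. With unlimited time, the error can be made polynomially small in the degree. In polynomial time, the answer depends on the norm. In $\ell_1^d$ we attain error $b/\log n$ for every constant $b>0$. For $d\ge4$, the randomized Exponential Time Hypothesis rules out error $o(1/\log n)$, however dense the graph is. In $\ell_\infty^d$ with $d\ge 7$, the same hypothesis places the best polynomial-time error between the orders $(\log n)^{-1/(d-5)}$ and $(\log\log n/\log n)^{1/(d-1)}$.

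## 1 Introduction

A latent space model explains the links of a network by hidden positions of its nodes. An analyst usually wants the positions themselves, for example a score for each user on each of a few political issues. This paper is about the accuracy with which an efficient algorithm can supply them.

**The Unified Model.** Li, Wong, Liu and Kanade [LWLK17] draw positions from an unknown distribution $\mathcal D$ on $[0,1]$ and link nodes with a probability that decays with distance. An atomic $\mathcal D$ gives a stochastic blockmodel (SBM), and the uniform distribution gives a small-world model. For well-conditioned $\mathcal D$ and polylogarithmic degree, their algorithm estimates distances among all but a $1/\log^2n$ fraction of the nodes. It has a small constant relative error and additive error $O(1/\log n)$. A line-embedding routine then converts the distances to positions.

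**The Inference Problem.** They remark that their inference method extends to constant dimension, but that embedding into $\ell_p^d$ becomes more difficult. The known inapproximability of low-distortion embedding does not settle what is possible here. The latent metric is promised to embed exactly, additive error is allowed, and some nodes may be discarded. On the line, the rate $1/\log n$ only reflects the chosen degree. One might therefore expect more edges to give better positions in every dimension. We show that this fails in $\ell_1^d$ and $\ell_\infty^d$.

**Our Contributions.**

*1. A sharp threshold in $\ell_1^d$.* For $d\ge4$, under the randomized Exponential Time Hypothesis (ETH), the best additive error achievable in polynomial time has order exactly $1/\log n$. The algorithm needs no assumption on $\mathcal D$. It guesses each coordinate by sampling a Gaussian process built from the estimated distances.

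*2. A curse of dimensionality in $\ell_\infty^d$.* Here the best error is $(\log n)^{-1/(d-O(1))}$. The lower bound allows a constant relative error and a $1/\log^2 n$ fraction of discarded nodes. Hence the parameters of [LWLK17] cannot be attained for positions in $\ell_\infty^7$, uniformly over $\mathcal D$.

*3. A gap at every large degree.* At degree $\rho$, error $\rho^{-c}$ is statistically achievable in both spaces, and it is achievable in polynomial time in $\ell_2^d$. Our lower bounds hold for every $\rho\le n$. The hard instances are SBMs with polylogarithmically many blocks.

**Additional Related Work.** *1. Latent position estimation.* Error bounds for latent positions or distances under regularity assumptions appear in [ACPV18, DDHM21, GIV21]. Luo and Gao [LG24] prove low-degree lower bounds for estimating edge probabilities, where the difficulty comes from noise. Our bounds persist when the edge probabilities are revealed.

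*2. Metric embedding.* Additive error can be approximated within a constant factor on the line [HIL03] and in $\ell_1^2$ [Băd03]. Additive approximation schemes for averaged Euclidean objectives appear in [DHK+21, ABH25]. Matoušek and Sidiropoulos [MS08] show that minimum distortion is hard to approximate in $\mathbb R^d$.

The closest result is due to Edmonds [Edm08], who proved that isometric embedding into $\ell_\infty^3$ is NP-complete. NP-hardness alone does not locate an accuracy threshold. That requires a reduction with a constant additive gap and the smallest possible diameter, together with a matching algorithm. Our $\ell_\infty$ layout follows the approach to geometric ETH bounds in [MS14, dBB+20]. The view of coordinates as colors is classical; see [Bal90, BCL98].

**Organization.** Section 2 states the results. Sections 3 and 4 present the algorithms and the lower bounds. The appendices prove the four propositions used there.

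## 2 Preliminaries and Summary of Results

**Basic Notation.** Fix $d$ and $p\in\{1,2,\infty\}$, and write $\|\cdot\|$ for the norm of $\ell_p^d$. Implicit constants may depend on $d$ and on the kernel. We write whp for probability $1-O(1/n)$. Model parameters are assumed efficiently computable, and we ignore numerical rounding.

**The Model.** We use the simplified model of [LWLK17] in dimension $d$. The kernel
$$\kappa(t)=\frac{c_0}{t^\Delta+c_1},\qquad \Delta>1,\quad 0<c_0\le c_1,$$
and the degree parameter $\rho=\rho(n)\le n$ are known. Positions $x_1,\dots,x_n$ are i.i.d. from an unknown distribution $\mathcal D$ on $[0,1]^d$. Given the positions, each pair $ij$ is an edge independently with probability $\rho\,\kappa(\|x_i-x_j\|)/n$.

In $\ell_1^d$ and $\ell_\infty^d$, distances need not determine a configuration up to an isometry of the whole space. We therefore judge positions by the distances they induce.

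**Definition 2.1.** An *$(\alpha,\beta,\gamma)$-localization algorithm* receives the graph and outputs $\hat x_1,\dots,\hat x_n\in\mathbb R^d$. For all large $n$ and every $\mathcal D$, with probability at least $2/3$ there must be a set $G$ of at least $(1-\alpha)n$ nodes such that
$$\big|\,\|\hat x_i-\hat x_j\|-\|x_i-x_j\|\,\big|\le\beta\|x_i-x_j\|+\gamma\qquad\text{for all }i,j\in G.$$

The parameters play the same roles as in [LWLK17, Definition 2.1]. Our definition differs in that the estimates must come from points, may err in either direction, and include pairs from different components of the support. The guarantee is also uniform over $\mathcal D$.

**Complexity Assumptions.** We use randomized ETH in the form given by the sparsification lemma [IPZ01]. For some $\lambda_0>0$, no bounded-error algorithm decides 3SAT with $M$ clauses in time $O(2^{\lambda_0M})$. By the linear-size reductions of [GJS76], the same then holds for 3-colorability of connected $M$-vertex graphs of maximum degree 4.

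For one refinement we use randomized Gap-ETH [Din16, MR17] in its bounded-occurrence form. For some constants $\zeta>0$ and $B$, it asserts the same kind of time bound for the following task. Given a 3CNF formula in which each variable occurs at most $B$ times, decide whether it is satisfiable or every assignment violates at least $\zeta M$ clauses.

**Theoretical Results.** The first theorem is the statistical benchmark.

**Theorem 2.2.** *There is $c>0$ such that, for $\rho\ge\log^2n$, a $(\rho^{-c},0,\rho^{-c})$-localization algorithm exists. For $p=2$ it runs in polynomial time.*

In the next two theorems, $C$ is a sufficiently large constant depending on $d$ and $\Delta$. Our main result is Theorem 2.3.

**Theorem 2.3.** *Let $p=1$.*

*(a) If $\rho\ge\log^Cn$, then for every constant $b>0$ there is a polynomial-time $(1/\log^2n,\,0,\,b/\log n)$-localization algorithm.*

*(b) Let $d\ge4$ and assume randomized ETH. For any $\rho\le n$, there is no polynomial-time $(\alpha,\beta,\gamma)$-localization algorithm with $\alpha,\beta,\gamma=o(1/\log n)$. Under randomized Gap-ETH, this remains true when $\alpha$ is a sufficiently small constant.*

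**Theorem 2.4.** *Let $p=\infty$.*

*(a) If $d\ge2$ and $\rho\ge\log^Cn$, there is a polynomial-time $(1/\log^2n,\,0,\,\gamma)$-localization algorithm with $\gamma=O\big((\log\log n/\log n)^{1/(d-1)}\big)$.*

*(b) Let $d\ge7$ and assume randomized ETH. For any $\rho\le n$, there is no polynomial-time $(1/\log^2n,\,1/200,\,\gamma)$-localization algorithm with $\gamma=o\big((\log n)^{-1/(d-5)}\big)$.*

**Remarks on Scope.** The hard distributions depend on $n$, so the lower bounds do not exclude faster rates for one fixed, regular $\mathcal D$. Theorem 2.3(b) does not cover constant $\beta$, whereas Theorem 2.4(b) does. Some complexity assumption is necessary: if $\mathrm P=\mathrm{NP}$, the search behind Theorem 2.2 takes polynomial time.

## 3 Our algorithms

All our algorithms estimate distances, pass to a net, and embed the net.

```
LOCALIZE(A, γ)
1  Compute a node set S and a distance table D̂ on S (Proposition 3.1).
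2  Choose a maximal T ⊆ S with D̂(a,b) > γ for all distinct a, b ∈ T.
3  Find a fit (y_a) of T (Proposition 3.2).
4  Place each i ∈ S at y_a, for some a ∈ T with D̂(i,a) ≤ γ.
5  Place the remaining nodes arbitrarily.
```

### 3.1 Estimating distances

**Proposition 3.1.** *There is $c>0$ for which the following holds with $\epsilon=\rho^{-c}$ whenever $\rho\ge\log^2n$. In polynomial time one can compute $S\subseteq[n]$ and a symmetric table $\hat D$ on $S$ such that, whp, there are points $z_i\in[0,1]^d$ with*

1. *$|\hat D_{ij}-\|z_i-z_j\||\le\epsilon$ for all $i,j\in S$;*
2. *$z_i=x_i$ for at least $(1-\epsilon)n$ indices $i\in S$.*

The proof is in Appendix A. Even a badly estimated node behaves like some point of the cube, so the embedding step faces no outliers.

### 3.2 From distances to positions

Assume that the conclusion of Proposition 3.1 holds, that $\gamma\to0$, and that $\epsilon\le\gamma^{2d+2}$. The points $z_a$, $a\in T$, are $\gamma/2$-separated, so $k:=|T|=O(\gamma^{-d})$. Call $(y_a)_{a\in T}$ a *fit* if
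$$|\,\|y_a-y_b\|-\hat D_{ab}|\le8\gamma\qquad\text{for all }a,b\in T.$$
This condition can be checked in polynomial time. Given a fit, the error of LOCALIZE on any two nodes with $z_i=x_i$ and $z_j=x_j$ is at most
$$8\gamma+\epsilon+2(\gamma+\epsilon)\le12\gamma.\tag{1}$$

**Proposition 3.2.** *A fit can be found whp in time $\mathrm{poly}(n)$ multiplied by*

- *$1$, if $p=2$;*
- *$\exp(O(1/\gamma))$, if $p=1$;*
- *$\exp(O(\gamma^{-(d-1)}\log(1/\gamma)))$, if $p=\infty$.*

**Intuition of the $\ell_1$ algorithm.** The net may have $\gamma^{-d}$ points, so we cannot guess their positions one at a time. Consider instead $W(z)=\sum_lB_l(z_l)$, where the $B_l$ are independent Brownian motions. The variance of $W(z)-W(z')$ is $\|z-z'\|_1$. We can therefore sample $W$ on the net, up to an additive constant, from the distances alone.

With probability $e^{-O(1/\gamma)}$, the path $\sqrt\gamma B_j$ stays within $O(\gamma)$ of the identity while the other scaled paths stay within $O(\gamma)$ of zero. In that event, $\sqrt\gamma W$ approximates the $j$-th coordinate. Appendix B gives the proof.

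Theorem 2.2 follows from (1) with $\gamma=\epsilon^{1/(2d+2)}$. Theorem 2.3(a) follows with $\gamma=b/(12\log n)$, and Theorem 2.4(a) with $\gamma=(\log\log n/\log n)^{1/(d-1)}$. In the last two cases, a large $C$ ensures $\epsilon\le\min(\gamma^{2d+2},1/\log^2n)$.

## 4 Lower bounds

A *table* is a symmetric nonnegative array $D$ with zero diagonal. A map $g$ from its index set to $\mathbb R^d$ has *error* $|\|g(u)-g(v)\|-D(u,v)|$ on the pair $u,v$. It *realizes* $D$ if all errors vanish.

### 4.1 Hard tables of small diameter

**Proposition 4.1.** *Let $p=1$ and $d\ge4$. There is $\delta>0$, depending only on $d$, with the following property. From a 3CNF formula with $M$ clauses one can compute in polynomial time a table on $k=O(M)$ points and a number $\Lambda=O(M)$ such that:*

1. *if the formula is satisfiable, the table is realizable in $[0,\Lambda]^d$;*
2. *if some map has error at most $\delta$ on all pairs, the formula is satisfiable.*

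**Proposition 4.2.** *Let $p=\infty$, $d\ge7$ and $s=d-5$. From a connected $M$-vertex graph of maximum degree 4 one can compute in polynomial time a table $D$ on $k=O(M^{1+1/s})$ points and a number $\Lambda=O(M^{1/s})$ such that:*

1. *if the graph is 3-colorable, the table is realizable in $[0,\Lambda]^d$;*
2. *if some map has error at most $1/6$ on all pairs with $D\le18$, the graph is 3-colorable.*

**Intuition of the constructions.** In both norms, a small displacement can be invisible from far away. In $\ell_1^2$, a step along $(1,-1)$ does not change the distance to points far along the diagonal. In $\ell_\infty^d$, a large difference in one coordinate conceals small differences in the others. We store a witness in these concealed directions. Writing down the distances then requires no witness, but any accurate placement contains one. The proofs are in Appendices C and D.

### 4.2 From tables to random graphs

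*Proof of Theorems 2.3(b) and 2.4(b).* Suppose that the stated algorithm exists. Given an instance of size $M$, build the corresponding table. Fix a small $\lambda>0$ and set $n=\lceil2^{\lambda M}\rceil$.

Give each of $n$ nodes an independent uniform label from the $k$ points. Join nodes with labels $u,v$ with probability $\rho\,\kappa(D(u,v)/\Lambda)/n$. Run the algorithm for its polynomial time bound. For each label $u$, choose a uniformly random node $i(u)$ with that label, and set $g(u)=\Lambda\hat x_{i(u)}$. Accept if $g$ is defined and meets the error condition in part 2 of the relevant proposition. A no-instance is never accepted.

For a yes-instance, part 1 shows that the graph is a sample from the model, with $\mathcal D$ supported on at most $k$ points. With probability $1-o(1)$, every label occurs at least $n/(2k)$ times. Given this and the success of the algorithm, the probability that some $i(u)$ lies outside $G$ is at most $2k\alpha$. Thus, with probability at least $2/3-2k\alpha-o(1)$, every pair has error at most
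$$\beta D(u,v)+\Lambda\gamma.$$

For fixed $\lambda$ we have $\log n=\Theta(M)$. In the $\ell_1$ case, $k$, $\Lambda$ and all entries of $D$ are $O(\log n)$, so $k\alpha$ and all errors tend to zero. In the $\ell_\infty$ case, $k\alpha=O(M^{-1/2})$ and $\Lambda\gamma=o(1)$. Pairs with $D\le18$ therefore have error at most $0.09+o(1)<1/6$.

In both cases a yes-instance is accepted with probability at least $2/3-o(1)$. The running time is $2^{O(\lambda M)}\mathrm{poly}(M)$, and the constant in the exponent does not depend on $\lambda$. Taking $\lambda$ small contradicts ETH. The Gap-ETH refinement is proved in Appendix C.4. ∎

**Discussion: would other data help?** The reduction knows every label and every latent distance. The lower bounds therefore hold even if these are handed to the algorithm. They also hold in the bipartite follower–influencer model of [LWLK17], which can be sampled from the same table.

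## A Estimation of distances

This section proves Proposition 3.1. Condition on the positions. Let $A$ be the adjacency matrix, $Y=(n/\rho)A$, and $K_{ij}=\kappa(\|x_i-x_j\|)$. On $[0,d]$ the kernel is Lipschitz and satisfies
$$|\kappa(t)-\kappa(t')|=\Omega(|t-t'|^\Delta),\tag{2}$$
because $|t^\Delta-t'^\Delta|\ge|t-t'|^\Delta$. Set
$$\eta=\rho^{-1/4},\qquad\sigma=\eta^{2/(d+2)},\qquad\tau=\sigma^{1/(d+5)},\qquad\epsilon=\tau^{1/(3\Delta^2)}.$$
The matrix Bernstein inequality [Tro12] gives $\|A-\mathbb EA\|_{\rm op}=O(\sqrt{\rho\log n})$ whp. Hence $\|Y-K\|_{\rm op}=O(\eta n)$, which we assume from now on.

**Step 1. A spectral estimate.** This step is standard; compare [Xu18]. Let $r=\lceil1/\sigma\rceil^d$, and let $\hat K$ be a best rank-$r$ approximation of $Y$ in Frobenius norm. Rounding the positions to a grid gives a matrix $K'$ of rank at most $r$ with $\|K'-K\|_F=O(\sigma n)$. Optimality of $\hat K$ gives
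$$\|\hat K-K\|_F^2-\|K'-K\|_F^2\le2\langle Y-K,\hat K-K'\rangle\le2\sqrt{2r}\,\|Y-K\|_{\rm op}\big(\|\hat K-K\|_F+\|K'-K\|_F\big).$$
Therefore $\|\hat K-K\|_F=O(\sigma n+\sigma^{-d/2}\eta n)=O(\sigma n)$.

**Step 2. Neighborhoods that can be checked.** Write $\bar Y(U,V)$ and $\bar K(U,V)$ for averages over $U\times V$. Simultaneously for all $U,V$ of size at least $\tau^{d+1}n/2$,
$$|\bar Y(U,V)-\bar K(U,V)|\le\frac{\|Y-K\|_{\rm op}}{\sqrt{|U||V|}}\le\tau.\tag{3}$$
Define $N_i=\{j:\hat K_{ij}\ge\kappa(0)-2\tau\}$ and
$$S=\{i:\ |N_i|\ge\tau^{d+1}n/2\ \text{ and }\ \bar Y(N_i,N_i)\ge\kappa(0)-\sqrt\tau\}.$$
Let $i\in S$. By (2) and (3), the average of $\|x_j-x_{j'}\|^\Delta$ over $j,j'\in N_i$ is $O(\sqrt\tau)$. By Jensen's inequality and averaging, some $z_i\in[0,1]^d$ satisfies
$$\frac1{|N_i|}\sum_{j\in N_i}\|x_j-z_i\|=O(\tau^{1/(2\Delta)}).\tag{4}$$

**Step 3. Most nodes pass the check.** Partition the cube into $\lceil1/\tau\rceil^d$ equal cubical cells. Call $i$ *typical* if its cell contains at least $\tau^{d+1}n$ nodes and at most $\tau^{d+2}n$ entries in row $i$ of $\hat K$ are wrong by more than $\tau$. The number of other nodes is $O(\tau n+\sigma^2\tau^{-d-4}n)=O(\tau n)$, which is at most $\epsilon n$.

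Let $i$ be typical. Every $j$ in its cell has $K_{ij}\ge\kappa(0)-O(\tau^\Delta)\ge\kappa(0)-\tau$, so $|N_i|\ge\tau^{d+1}n/2$. All but a $2\tau$ fraction of the nodes $j\in N_i$ have $K_{ij}\ge\kappa(0)-3\tau$, and these lie within $O(\tau^{1/\Delta})$ of $x_i$. It follows that $\bar K(N_i,N_i)\ge\kappa(0)-O(\tau)$. Thus $i\in S$ by (3), and we may take $z_i=x_i$ in (4).

**Step 4. The table.** For all $i,j\in S$, (3) and (4) give
$$\bar Y(N_i,N_j)=\kappa(\|z_i-z_j\|)+O(\tau^{1/(2\Delta)}).$$
Clip this number to $[\kappa(d),\kappa(0)]$ and apply $\kappa^{-1}$ to obtain $\hat D_{ij}$. By (2), the error is $O(\tau^{1/(2\Delta^2)})\le\epsilon$. ∎

## B Finding a fit

This section proves Proposition 3.2. Fix a base point $o\in T$.

### B.1 The case $p=1$

Let $\hat\Sigma$ be the matrix with entries $\frac12(\hat D_{ao}+\hat D_{bo}-\hat D_{ab})$, plus $2k\epsilon I$. One *trial* draws independent vectors $\xi^{(1)},\dots,\xi^{(d)}\sim N(0,\hat\Sigma)$ and tests whether
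$$y_a=\sqrt\gamma\,(\xi_a^{(1)},\dots,\xi_a^{(d)})$$
is a fit. We show that a trial succeeds with probability $e^{-O(1/\gamma)}$. Then $e^{O(1/\gamma)}\log n$ trials suffice.

We use two standard facts about Brownian motion $B$ on $[0,1]$; see [LS01]. For $r>0$ and absolutely continuous $\varphi$ with $\varphi(0)=0$,
$$\Pr[\sup|B-\varphi|\le r]\ge e^{-\frac12\int_0^1(\varphi')^2}\Pr[\sup|B|\le r],\qquad\Pr[\sup|B|\le r]\ge\tfrac2\pi e^{-\pi^2/(8r^2)}.\tag{5}$$
Balancing these two costs is familiar from the theory of Gaussian priors [VZ08].

For independent Brownian motions $B_1,\dots,B_d$, put
$$W_a=\sum_{l=1}^d\big(B_l(z_{a,l})-B_l(z_{o,l})\big).$$
Its covariance is $\Sigma_{ab}=\frac12(\|z_a-z_o\|+\|z_b-z_o\|-\|z_a-z_b\|)$. Before the diagonal term is added, each entry of $\hat\Sigma$ is within $3\epsilon/2$ of $\Sigma_{ab}$. Hence $\hat\Sigma-\Sigma$ is positive semidefinite, with trace at most $4k^2\epsilon$.

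Each $\xi^{(j)}$ is therefore distributed as $W+Z$, where $Z$ is independent of the $B_l$ and $\mathbb E\|Z\|_2^2\le4k^2\epsilon=O(\gamma^2)$. By Markov's inequality, $\sqrt\gamma\|Z\|_\infty\le\gamma/d$ with probability at least $1/2$.

Fix $j$. Apply (5) with $r=\sqrt\gamma/d^2$, taking $\varphi(t)=t/\sqrt\gamma$ for $B_j$ and $\varphi=0$ for the others. With probability $e^{-O(1/\gamma)}$,
$$\sup_t\big|\sqrt\gamma B_l(t)-t\,\mathbf 1_{l=j}\big|\le\gamma/d^2\qquad\text{for all }l.$$
Together with the bound on $Z$, this gives
$$|\sqrt\gamma\,\xi_a^{(j)}-(z_{a,j}-z_{o,j})|\le3\gamma/d\qquad\text{for all }a\in T.$$
By independence, this holds for all $j$ at once with probability $e^{-O(1/\gamma)}$. In that event $\|y_a-(z_a-z_o)\|\le3\gamma$ for every $a$. All distances are then within $6\gamma+\epsilon$ of $\hat D$, so $y$ is a fit.

### B.2 The case $p=\infty$

Fix a coordinate $j$. Cut the cube into $O(\gamma^{-(d-1)})$ columns parallel to axis $j$, each of width at most $\gamma$. From each column that meets the net, put into $T_j$ a net point with the largest $j$-th coordinate. For every $a\in T$,
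$$z_{a,j}-\gamma\le\max_{b\in T_j}\big(z_{b,j}-\|z_a-z_b\|\big)\le z_{a,j}.$$
The upper bound holds term by term. For the lower bound, take $b$ in the column of $a$.

Enumerate the possible sets $T_1,\dots,T_d$ and the values $z_{b,j}$, $b\in T_j$, rounded to multiples of $\gamma$. There are $\exp(O(\gamma^{-(d-1)}\log(1/\gamma)))$ choices. For each choice, define $y_{a,j}$ by the displayed maximum, with $\hat D$ in place of the distances. The correct choice has error at most $2\gamma+\epsilon$ in every coordinate, so it gives a fit.

### B.3 The case $p=2$

We use classical scaling. The matrix with entries $\frac12(\hat D_{ao}^2+\hat D_{bo}^2-\hat D_{ab}^2)$ is within $O(k\epsilon)$, in Frobenius norm, of the Gram matrix of the vectors $z_a-z_o$. The same is then true of its nearest positive semidefinite matrix of rank at most $d$, which an eigendecomposition provides. Factoring that matrix gives points with distance errors $O(\sqrt{k\epsilon})\le\gamma$. ∎

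## C The construction in $\ell_1^d$

This section proves Proposition 4.1. For $x\in\mathbb R^d$, define
$$a_1=x_1+x_2,\quad h_1=x_1-x_2,\qquad a_2=x_3+x_4,\quad h_2=x_3-x_4.$$
We call $a_f$ the *address* and $h_f$ the *height* in *plane* $f$. Then
$$\|x-y\|=\sum_{f=1}^2\max\{|a_f(x)-a_f(y)|,\ |h_f(x)-h_f(y)|\}+\sum_{i\ge5}|x_i-y_i|.\tag{6}$$
The table will force the addresses and leave choices in the heights.

### C.1 The table

**Gadgets.** A *switch* consists of four points with the same two addresses. Their mutual distances are those of the corners of a $2\times4$ rectangle in $\ell_1^2$. A *triangle* consists of points $o,u,v$ at mutual distance 4. They have the same first address, and $a_2(u)=a_2(v)=a_2(o)+2$. For points in different gadgets, set
$$D(y,y')=|a_1(y)-a_1(y')|+|a_2(y)-a_2(y')|.\tag{7}$$

**Wiring.** Write each clause with exactly three literals, allowing repetition, and give it a triangle. Give each variable a *root* switch, shared by two trees of switches. Tree 1 has one leaf for each positive occurrence of the variable, and tree 2 has one leaf for each negative occurrence. Within a tree, each node has at most two children. The root is never counted as a leaf.

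Each node of a tree has an *output plane*. The root has output plane $f$ in tree $f$, and output planes alternate down each tree. We arrange that the first leaf of each clause has output plane 1, and that its other two leaves have output plane 2. This costs at most one extra switch per leaf. There are $O(M)$ gadgets in total.

**Addresses.** Form *rows*, with relative addresses as follows.

- Each non-leaf node of a tree has a row in its output plane. The node is at $0$ and its children, if any, are at distinct addresses in $\{-3,3\}$.
- Each clause has a row in plane 1. Its triangle is at $0$ and its first leaf is at $3$.
- Each clause has a row in plane 2. Its second leaf is at $-2$, the point $o$ is at $0$, the points $u,v$ are at $2$, and its third leaf is at $5$.

Every gadget belongs to exactly one row in each plane. Add $100j$ to the addresses in the $j$-th row of each plane, for $j\ge1$. Let $R=O(M)$ exceed all addresses.

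**Anchors.** Add the corners of the box $Q=\{R,R+2\}^4\times\{-1,1\}^{d-4}$ and the two points
$$q'=(R+1,R+1,0,0,0,\dots,0),\qquad q''=(0,0,R+1,R+1,0,\dots,0).$$
Table entries between anchors are their actual distances. The distance from an anchor to a point of $[0,R]^4\times\{0\}^{d-4}$ depends only on that point's addresses. We use this value as the entry between an anchor and a gadget point. Put $\Lambda=R+2$.

### C.2 A satisfying assignment gives a realization

Place the anchors as above. Give each gadget point its prescribed addresses, with zeros in coordinates $5,\dots,d$. It remains to choose heights.

A switch receives the four height pairs $(\mu_1\pm w_1,\mu_2\pm w_2)$, where $\{w_1,w_2\}=\{1,2\}$. We say it is *wide* in the plane with $w_f=2$. Make each node wide in its output plane exactly when the literal of its tree is false. This is consistent at the root, because exactly one of the two literals is false.

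For each clause, choose a true literal and use the corresponding line below. All centers $\mu_f$ not listed are zero.

| True literal | $h_1(o),h_1(u),h_1(v)$ | $h_2(o),h_2(u),h_2(v)$ | $\mu_2$ of leaves 2 and 3 |
|---|---|---|---|
| first | $0,\ 2,\ -2$ | $0,\ 0,\ 0$ | $0,\ 0$ |
| second | $-1,\ -1,\ 1$ | $0,\ 4,\ 2$ | $1,\ 3$ |
| third | $-1,\ 1,\ 1$ | $0,\ 2,\ -2$ | $0,\ 0$ |

By (6), all distances within gadgets are correct. All heights lie in $[-5,5]$, so the gadget points lie in $[0,R]^4\times\{0\}^{d-4}$ and their distances to anchors are correct.

For (7), we need the height difference between points of different gadgets to be at most their address difference, in each plane. There are three cases.

- *Different rows.* Addresses differ by more than 90 and heights by at most 10.
- *A tree row.* The values $w_f$ of a parent and a child sum to 3, which is their address difference. Two children have address difference 6 and height difference at most 4.
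- *A clause row.* For a triangle point $y$ at address difference $\ell$ from a leaf, the condition is $|h_f(y)-\mu_f|+w_f\le\ell$. Each line above satisfies it with $w_f=1$ for the chosen leaf and $w_f\le2$ for the others. Leaves 2 and 3 have address difference 7 and height difference at most 6.

A translation puts this realization in $[0,\Lambda]^d$.

### C.3 An accurate map gives a satisfying assignment

Write $\approx$ and $\lesssim$ for equality and inequality up to $O(\delta)$. All constants depend only on $d$, and $\delta$ is sufficiently small.

**Lemma C.1.** *Let $P$ be the vertex set of an axis-parallel box in $\ell_1^m$, $m\le d$, with all sides at least 2. Any map $g:P\to\ell_1^m$ with errors $O(\delta)$ is within $O(\delta)$ of a signed coordinate permutation followed by a translation.*

*Proof.* Define the *defect* of $w$ with respect to $u,v$ as $\|u-w\|+\|w-v\|-\|u-v\|$. It equals twice the sum, over coordinates $j$, of the distance from $w_j$ to the interval between $u_j$ and $v_j$.

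If $v,v^*$ are opposite vertices of $P$, every vertex has defect zero with respect to them. After applying $g$, these defects are $O(\delta)$. Hence $g_j(v)$ and $g_j(v^*)$ are within $O(\delta)$ of the two extreme values of $g_j$ on $P$. Thus each $g(v)$ is within $O(\delta)$ of a vertex $g'(v)$ of the bounding box of $g(P)$.

The $2^m$ points $g'(v)$ are at mutual distance at least 1. So $g'$ is a bijection onto the vertices of a box with sides at least 1. In both boxes, each defect among vertices is either zero or at least 2. Therefore $g'$ preserves exactly which defects vanish.

Two vertices are adjacent precisely when no third vertex has defect zero with respect to them. Hence $g'$ is an isomorphism of cube graphs, and so it permutes and reverses coordinates. Corresponding side lengths agree up to $O(\delta)$. ∎

Let $g$ have error at most $\delta$ on the table. By Lemma C.1, after an isometry we have $g(q)\approx q$ for all $q\in Q$.

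**Step 1. The addresses are forced.** Take two corners of $Q$ that differ only in coordinate $i$. The difference of the distances from a point to these corners determines its $i$-th coordinate, clipped to the range of $Q$. Consequently:

- every gadget point $y$ has $g_i(y)\lesssim R$ for $i\le4$;
- $g_1(q')\approx g_2(q')\approx R+1$ and $g_3(q'),g_4(q')\lesssim R$, and symmetrically for $q''$;
- all these points have $g_i\approx0$ for $i\ge5$.

Let $a_f$ be the prescribed addresses of a gadget point $y$, and let $\hat a_f$ be those of $g(y)$. The distances to one corner of $Q$ now give
$$\hat a_1+\hat a_2\approx a_1+a_2,\qquad g_3(q')+g_4(q')\approx0.$$
It follows that
$$2R+2-a_1+a_2=D(y,q')\gtrsim(2R+2-\hat a_1)+\hat a_2.$$
Thus $\hat a_2-\hat a_1\lesssim a_2-a_1$. The anchor $q''$ gives the reverse inequality, so $\hat a_f\approx a_f$ for both $f$.

From now on, heights refer to images under $g$. Comparing (6) with (7), points in different gadgets satisfy
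$$|h_f(y)-h_f(y')|\lesssim|a_f(y)-a_f(y')|\qquad(f=1,2).\tag{8}$$

**Step 2. Switches transmit values.** On a switch, $(h_1,h_2)$ maps a $2\times4$ rectangle into $\ell_1^2$ with errors $O(\delta)$. By Lemma C.1, one height has range $\approx4$ and the other has range $\approx2$. Call the switch wide in the plane of the former.

Suppose a switch is wide in plane $f$, and let $\mu$ be the midpoint of its range there. By (8), a point $y$ of another gadget, at address difference $\ell$ in that plane, satisfies
$$|h_f(y)-\mu|\lesssim\ell-2.\tag{9}$$
Taking $\ell=3$ shows that if a parent is wide in its output plane, its children are not wide there. They are therefore wide in their own output planes.

Declare a variable false exactly when its root is wide in plane 1. Then every leaf of a false literal is wide in its output plane.

**Step 3. Every clause is satisfied.** Suppose that all three literals of a clause are false. Applying (9) to the second leaf gives $h_2(o)\approx\mu$ and $|h_2(u)-\mu|,|h_2(v)-\mu|\lesssim2$. Plane 2 thus contributes $\approx2$ to each of the distances from $o$ to $u$ and from $o$ to $v$. Hence
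$$|h_1(u)-h_1(o)|\approx|h_1(v)-h_1(o)|\approx2,$$
so $|h_1(u)-h_1(v)|$ is $\approx0$ or $\approx4$. Applying (9) to the first leaf excludes 4. Applying it to the third leaf gives $|h_2(u)-h_2(v)|\lesssim2$. Therefore $\|g(u)-g(v)\|\lesssim2$, which contradicts $D(u,v)=4$. This proves Proposition 4.1. ∎

### C.4 Discarding a constant fraction of the nodes

Start from a satisfiable formula in which each variable occurs at most $B$ times. Modify Section 4.2 by spreading probability $1/2$ uniformly over the anchors and probability $1/2$ uniformly over the gadget points.

Suppose that the algorithm succeeds and that every label occurs at least half its expected number of times. The representatives of all anchors then lie in $G$ with probability $1-O(\alpha)$. The expected number of gadget representatives outside $G$ is $O(\alpha M)$. By Markov's inequality, this number is at most $\sqrt\alpha M$ with probability $1-O(\sqrt\alpha)$.

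For a given clause, Section C.3 uses only the anchors, its triangle, and the switches on its three root-to-leaf paths. Each gadget point is used by at most $B$ clauses. Try all $2^dd!$ signed coordinate permutations of the output. For each one, declare a variable false when the $h_1$-range of its root exceeds 3. The permutation supplied by Lemma C.1 gives an assignment that violates at most $B\sqrt\alpha M$ clauses.

For a small constant $\alpha$, we thus find an assignment violating fewer than $\zeta M$ clauses with probability at least $1/2$, in time $2^{O(\lambda M)}\mathrm{poly}(M)$. This contradicts Gap-ETH. ∎

## D The construction in $\ell_\infty^d$

This section proves Proposition 4.2. Let $H_0$ be the input graph and put $m=s+2=d-3$.

### D.1 Laying out the graph

**Lemma D.1.** *One can compute a connected graph $H$ on $O(M^{1+1/s})$ vertices and locations $a_v\in\mathbb Z^{m-1}\times\{0,1,2\}$ of diameter $O(M^{1/s})$ with two properties. Distinct vertices $v,w$ are adjacent exactly when $\|a_v-a_w\|\le1$. The graph $H$ is 3-colorable exactly when $H_0$ is.*

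*Proof.* Choose an even $N=O(M^{1/s})$ with $N^s\ge M$. Put one pebble for each vertex of $H_0$ on a separate site of the grid $[N]^s$. Any permutation of this grid can be routed in $(2s-1)N$ rounds of swaps along disjoint edges, and the routing can be found in polynomial time. This follows from the bounds for paths and Cartesian products in [ACG94].

Split the edges of $H_0$ greedily into at most seven matchings. For each matching in turn, route its pairs to adjacent sites and then perform one *touch* round on those pairs. There are $O(N)$ rounds in all.

Scale the grid by 3, give each pebble a height, and let each round occupy times $0,\dots,8$, with time 8 serving as time 0 of the next round. Idle pebbles stay at their sites at height 0. Identify an active edge with $[0,3]$.

- In a swap, one pebble has successive (position, height) pairs
$$(0,0),(0,1),(0,2),(1,2),(2,2),(3,2),(3,1),(3,0),(3,0).$$
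The other stays at height 0, with positions $3,3,3,2,1,0,0,0,0$. If a site is empty, omit its trajectory.
- In a touch, both pebbles stay at height 0. They have positions 1 and 2 at time 4, and positions 0 and 3 at all other times.

For each pebble, create one vertex at each even time and two vertices at each odd time. Their location is (position, time, height). Define adjacency by the distance rule in the lemma.

The two vertices at an odd time form a triangle with the preceding vertex of the same pebble, and another with the following vertex. A proper 3-coloring therefore gives all even-time vertices of a pebble the same color, and each such color extends along the trajectory.

Pebbles that do not share an active edge remain at distance at least 3 throughout a round. The listed trajectories show that a swap creates no edge between its two pebbles. A touch creates exactly one, joining two even-time vertices. These edges impose exactly the constraints of $H_0$, and they make $H$ connected. ∎

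### D.2 The table

Regard $a_v$ as a point of $\mathbb Z^d$ by appending three zeros. Let $b_v$ be $a_v$ with its height replaced by $-2$, and let $e_j$ denote the unit vectors. For each $v$, include the *fixed points*
$$a_v\pm e_j\ \ \text{and}\ \ a_v\pm9e_j\quad(j\le m),\qquad\qquad b_v\pm e_j\quad(j\le d),$$
with their actual mutual distances. Add two points $v^+,v^-$ with $D(v^+,v^-)=2$.

For a fixed point $y$, let $\bar y$ be $y$ with its last three coordinates set to zero. For all signs and all $w\ne v$, define
$$D(v^\pm,y)=\max(1,\|a_v-\bar y\|),\qquad D(v^\pm,w^\pm)=\max(1,\|a_v-a_w\|).$$

**A coloring gives a realization.** Given a proper coloring $\chi:V(H)\to\{1,2,3\}$, place $v^\pm$ at $a_v\pm e_{m+\chi(v)}$.

If $v,w$ are adjacent, the last three coordinates contribute exactly 1 to the distance between $v^\pm$ and $w^\pm$. If they are not adjacent, these coordinates contribute at most 2, while $\|a_v-a_w\|\ge2$.

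For a fixed point with $y=\bar y$, the last three coordinates contribute exactly 1. For any other fixed point, $\bar y$ is some $b_w$, and $\|a_v-b_w\|\ge2$. All distances are therefore correct. After a translation, the realization lies in a cube of side $\Lambda=O(M^{1/s})$.

**An accurate map gives a coloring.** Let $g$ have error at most $1/6$ on all pairs with $D\le18$. Say that coordinate $i$ *carries* a pair $y,y'$ at distance 2 if $|g_i(y)-g_i(y')|\ge3/2$. Every such pair is carried by some coordinate.

Say that two such pairs *conflict* if all four cross distances equal 1. No coordinate carries both. Otherwise we could name their points so that $g_i(y)-g_i(y')\ge3/2$ and $g_i(z)-g_i(z')\ge3/2$, and then
$$3\le\big(g_i(y)-g_i(z')\big)+\big(g_i(z)-g_i(y')\big)\le2+\tfrac13.$$

The $d$ pairs $b_v\pm e_j$ conflict with one another. Each is therefore carried by exactly one coordinate $\pi_v(j)$, and $\pi_v$ is a permutation of $[d]$.

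Fix $v$ and $j\le m$. Some coordinate $i$ separates the images of $a_v\pm9e_j$ by at least $18-1/6$. Let $z$ be $a_v$, $b_v$, or $b_w$ for a neighbor $w$ of $v$. Then $t=z-a_v$ has norm at most 4, so
$$D(a_v+9e_j,\,z+e_j)+D(z-e_j,\,a_v-9e_j)=(8-t_j)+(8+t_j)=16.$$
Hence coordinate $i$ separates the images of $z\pm e_j$ by at least $2-3/6=3/2$. It follows that $i=\pi_v(j)=\pi_w(j)$ and that $i$ carries $a_v\pm e_j$.

Since $H$ is connected, the set $J=\pi_v([m])$ does not depend on $v$. The pair $v^\pm$ conflicts with each pair $a_v\pm e_j$, $j\le m$. It must therefore be carried by one of the three coordinates outside $J$. Use such a coordinate as the color of $v$. For adjacent $v,w$, the pairs $v^\pm$ and $w^\pm$ conflict, so the coloring is proper. By Lemma D.1, $H_0$ is 3-colorable. ∎
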